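\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{The Size and Depth of Neural Networks that Robustly Stabilize Systems with Parametric Variability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stability certificate tells whether a given neural network (NN) controller is robustly stabilizing. It does not tell how large or how deep a network must be for stabilization to be possible. We address this question for continuous-time nonlinear systems with $n$ states and bounded, arbitrarily time-varying parameters. If any causal controller achieves the decay rate $\alpha$, then a static ReLU network with $O(\epsilon^{-(n-1)}\log(1/\epsilon))$ weights and logarithmic depth achieves the rate $\alpha-\epsilon$, with a Lyapunov certificate that covers a Lipschitz ball of trainable perturbations. At such depths, no exponent below $n-1$ works for all numbers of inputs. The optimal exponent drops to $(n-1)/2$ for plants that admit a controller of fixed Lipschitz bound with a quadratic Lyapunov function. Two hidden layers always suffice, and one does not. For an explicit planar plant, smooth networks and one-hidden-layer ReLU networks of any size tolerate only a bounded parameter range. ReLU networks of fixed depth $D\geq2$ and width $W$ tolerate a range of exact order $W^{2D}$.
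\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{eural} networks are attractive as feedback controllers because they can be trained for almost any objective. Their use in critical systems calls for guarantees that survive both the training and the variation of plant parameters. Talukder and Kumar \cite{tk} seek a general theory of stability and stabilizability in this setting. They write the controller as a linear gain plus an NN, and certify all NNs below a Lipschitz bound with one quadratic Lyapunov function. Training can then move freely within that bound.

The stabilizability half of this program is left open. The certified family contains the zero NN, so the certificate exists only if a linear gain is already robustly stabilizing. When this test or a related one \cite{ysa} fails, the designer cannot tell whether the network is too small, is too shallow, has the wrong activation, or whether no controller exists at all.

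Approximation theory does not settle the matter. The best available controller may have memory and no modulus of continuity, so there may be no function to approximate. In the other direction, a plant has many stabilizing controllers, and the difficulty of approximating one says nothing about the others.

\subsection{Related Works}
Nonlinear feedback can be necessary for uncertain linear plants \cite{petersen,bm}, and a ReLU controller can outperform every dynamic linear one under input constraints \cite{ce}. Blanchini \cite{blanchini} showed that polyhedral Lyapunov functions and piecewise linear feedback are universal for the robust stabilization of linear plants. We borrow the idea of convexifying reachable sets from that line of work. For discrete-time switched linear systems, \cite{adg} proves that controller memory is not needed. These results do not bound the size of the controller.

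In discrete time, \cite{fg} relates the size of a ReLU controller for a polytopic system to the number of regions of a given piecewise affine law, and \cite{ly} gives a sufficient width and depth for approximating a predictive controller with closed-loop guarantees. Both concern the reproduction of a given law. The bounds in \cite{aj,deja} concern Lyapunov functions rather than controllers.

Sontag \cite{sontag} showed that two hidden layers of threshold units suffice for stabilization and that one does not. His setting has no uncertainty, and the feedback is discontinuous. For ReLU networks, two hidden layers are necessary and sufficient to approximate positively homogeneous functions \cite{bhk}. We also use three tools from approximation theory: counting linear pieces \cite{telgarsky}, lower bounds through VC dimension \cite{yarotsky}, and approximation by repeated folding \cite{btn,yarotsky}.

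\subsection{Contributions}
For continuously differentiable plants with parameters varying in a compact set, we prove the following.
\begin{itemize}
\item Every decay rate achieved by a causal controller is achieved, up to $\epsilon$, by a ReLU network of size $O(\epsilon^{-(n-1)}\log(1/\epsilon))$, and also by one with two hidden layers. With such a network as the nominal controller and a piecewise quadratic Lyapunov function, the Lipschitz-ball certificate of \cite{tk} becomes necessary and sufficient for exponential stabilizability (Theorem~\ref{upper}).
\item The exponent $n-1$ is optimal. For plants with a Lipschitz-bounded controller and a quadratic Lyapunov function, the optimal exponent is $(n-1)/2$ (Theorems~\ref{upper} and~\ref{lower}).
\item For one fixed planar plant, the tolerable parameter range is bounded for smooth networks and for one-hidden-layer ReLU networks. For deeper ReLU networks it grows polynomially with width and exponentially with depth (Theorem~\ref{depth}).
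\end{itemize}
Unlike the bounds in \cite{fg,ly}, our general upper bound does not involve the regularity or the complexity of a given controller. Our lower bounds apply to every stabilizing network, with arbitrary real weights and regardless of how its stability is proved. To our knowledge, these are the first matching upper and lower bounds on the networks needed for robust stabilization.

\subsection{Organization and Notations}
Section~II states the problem. Sections~III and~IV give the sufficient and the necessary network sizes, Section~V treats the planar example, and Section~VI concludes. The proofs are in the Appendix.

\textit{Notations:} $|\cdot|$ is the Euclidean norm, $\B$ its closed unit ball, and $\|\cdot\|$ the induced matrix norm. We write $[a]_+=\max(a,0)$. ``Homogeneous'' means positively homogeneous, of degree one unless stated otherwise. $\Pi_L$ is the set of maps $\R^n\to\R^m$ that vanish at the origin and are $L$-Lipschitz in the Euclidean norm. A ReLU network alternates affine maps with $[\,\cdot\,]_+$. Its \emph{depth} is its number of hidden layers (at least one), its \emph{width} is the largest number of neurons in a hidden layer, and its \emph{size} is its number of nonzero weights and biases.

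\section{Problem Statement and Solution Approach}
The plant is
\begin{equation}\label{plant}
\dot x(t)=f(x(t),u(t),\omega(t)),\qquad x\in\R^n,\ u\in\R^m,\ n\geq2.
\end{equation}
Here $\omega$ belongs to the set $\Omega$ of measurable signals with values in a compact set $\Theta$. A safe domain $\mathcal X$, which is a neighborhood of the origin, is given.

\begin{ass}\label{ass}
The map $f$ and its Jacobian in $(x,u)$ are continuous, and $f(0,0,\theta)=0$ for all $\theta\in\Theta$. The linearization $F_\theta(x,u)=A_\theta x+B_\theta u$ at the origin satisfies $\|[A_\theta\ B_\theta]\|\leq1$.
\end{ass}
The last condition only fixes the unit of time. By compactness,
\begin{equation}\label{rem}
f(x,u,\theta)=F_\theta(x,u)+o(|(x,u)|)\quad\text{uniformly in }\theta .
\end{equation}

\begin{defn}[Stabilizing controller and RSIS \cite{tk}]
A locally Lipschitz feedback $u=\kappa(x)$ with $\kappa(0)=0$ is \textbf{$\Omega$-stabilizing} if all trajectories from some neighborhood of the origin converge to the origin, for every $\omega\in\Omega$. The neighborhood is a \textbf{robust safe initialization set} (RSIS) if these trajectories also remain in $\mathcal X$.
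\end{defn}

We compare networks with a much larger class of controllers.

\begin{defn}[Causal controller]
A \textbf{causal controller} assigns a solution $(x(\cdot),u(\cdot))$ of \eqref{plant} on $[0,\infty)$ to each $x(0)$ near the origin and each $\omega\in\Omega$. We require that $u$ be right-continuous, and that the solution on $[0,t]$ depend only on $x(0)$ and on $\omega$ restricted to $[0,t)$. For $M\geq1$ and $\alpha\in(0,1]$, the plant is \textbf{$(M,\alpha)$-stabilizable} if some causal controller ensures
\begin{equation}\label{decay}
|x(t)|,\ |u(t)|\leq Me^{-\alpha t}|x(0)|\qquad\forall\,t\geq0,\ \omega\in\Omega .
\end{equation}
\end{defn}
This class includes dynamic, time-varying and sampled-data controllers, even those that know all past parameter values. The plants certified in \cite{tk} have the following more special property.

\begin{defn}[Lipschitz-quadratic plant]
The plant is \textbf{$(M,\alpha)$-Lipschitz-quadratic} if there are $\bar\kappa\in\Pi_M$ and a symmetric matrix $Q$ with $M^{-2}I\preceq Q\preceq I$ such that $x^\top Qf(x,\bar\kappa(x),\theta)\leq-\alpha x^\top Qx$ for all $\theta\in\Theta$ and all $x$ near the origin.
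\end{defn}

\subsection{Objective and Mathematical Formulation}
For a given plant, minimize the product of size and depth over all $\Omega$-stabilizing ReLU networks. Let $\mathcal N(\alpha)$ be the supremum of this minimum over $(M,\alpha)$-stabilizable plants with $n$ states and $m$ inputs. Define $\mathcal N_{\rm LQ}(\alpha)$ in the same way for $(M,\alpha)$-Lipschitz-quadratic plants. Our objective is the growth of these quantities as the margin $\alpha$ shrinks. For fixed $M\geq9\sqrt n$, Theorems~\ref{upper} and~\ref{lower} give
\begin{equation}\label{law}
\lim_{m\to\infty}\liminf_{\alpha\to0}\frac{\log\mathcal N(\alpha)}{\log(1/\alpha)}=n-1,
\qquad
\lim_{\alpha\to0}\frac{\log\mathcal N_{\rm LQ}(\alpha)}{\log(1/\alpha)}=\frac{n-1}{2}\quad\text{for every }m .
\end{equation}
The first identity also holds with $\limsup$.

For the upper bound, we extract a convex Lyapunov function from the causal controller and replace it by a function $V$ whose gradient is a ReLU network. The control is then read from a table indexed by $x+\nabla V(x)$. For the lower bound, we build plants that force every stabilizing controller to store many prescribed signs.

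\section{Nominal ReLU Control, Lipschitz Bound, and Sufficient Network Size}
In this section and its proofs, $C$ denotes constants that depend only on $n$ and $M$.

\subsection{A Convex Function from a Causal Controller}
For a compact convex neighborhood $S$ of the origin, let $\|x\|_S=\min\{r\geq0:x\in rS\}$ and $q(x)=\frac12\|x\|_S^2$.

\begin{prop}\label{gauge}
Let the plant be $(M,\alpha)$-stabilizable and let $0<\alpha'<\alpha$. There is a compact convex set $S$ with $\B\subseteq S\subseteq M\B$ and the following property. For every $X\in\R^n$ and every subgradient $P\in\partial q(X)$, there is $U\in\R^m$ with $|U|\leq M|X|$ and
\begin{equation}\label{isaacs}
P^\top\big(F_\theta(X,U)+\alpha'X\big)\leq0\qquad\forall\,\theta\in\Theta .
\end{equation}
\end{prop}
\begin{proof}See Appendix~A.\end{proof}

The control $U$ depends on $P$ as well as on $X$. It may therefore change abruptly near a corner of $S$, and it cannot simply be interpolated on a grid in $x$.

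\subsection{A Lyapunov Function whose Gradient is a ReLU Network}
\begin{prop}\label{grad}
Let $S$ be compact and convex with $\B\subseteq S\subseteq M\B$, and let $0<\delta\leq1/2$. There is a convex, continuously differentiable, piecewise quadratic function $V$, homogeneous of degree two, with
\[
(1-3\delta^2)\,q\leq V\leq q,\qquad |\nabla V(x)|\leq|x| .
\]
Its gradient is computed exactly by a bias-free ReLU network of size at most $C\delta^{-(n-1)}\log(1/\delta)$ and depth at most $C\log(1/\delta)$.
\end{prop}
\begin{proof}See Appendix~B.\end{proof}

\subsection{Lyapunov-based Certification}
Let $1/\delta$ be an integer and let $\mathcal G=\{g\in\delta\mathbb Z^n:\|g\|_\infty=1\}$, a set of at most $C\delta^{-(n-1)}$ points. For $g\in\mathcal G$ define
\[
\varphi_g(y)=\big[\|y\|_\infty-\max(0,d_1,\dots,d_n)+\min(0,d_1,\dots,d_n)\big]_+,\qquad d=(y-\|y\|_\infty g)/\delta .
\]
Each $\varphi_g$ is a bias-free ReLU network of size at most $C$. On the surface $\|y\|_\infty=1$ these are the nodal functions of the Kuhn triangulation of the grid $\delta\mathbb Z^n$. Hence, on that surface,
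\begin{equation}\label{hat}
\sum_g\varphi_g(y)=1,\qquad\sum_g\varphi_g(y)\,g=y,\qquad\varphi_g(y)>0\ \Rightarrow\ |y-g|\leq\sqrt n\,\delta .
\end{equation}
Every $g\in\mathcal G$ splits uniquely as $g=X_g+P_g$ with $P_g\in\partial q(X_g)$. Let $U_g$ be a control that Proposition~\ref{gauge} assigns to this pair. Our nominal controller is
\begin{equation}\label{nominal}
\kappa_0(x)=\sum_{g\in\mathcal G}\varphi_g\big(x+\nabla V(x)\big)\,U_g .
\end{equation}

\begin{thm}\label{upper}
Let the plant satisfy Assumption~\ref{ass} and be $(M,\alpha)$-stabilizable. Let $0<\epsilon<\alpha$ and $L=\epsilon/(16M^2)$. There are a bias-free ReLU network $\kappa_0$, a convex continuously differentiable function $V$ with $|x|^2/(8M^2)\leq V(x)\leq|x|^2/2$, and a level $c_0>0$ with $\{V\leq c_0\}\subseteq\mathcal X$, such that
\begin{equation}\label{cert}
\nabla V(x)^\top f\big(x,\kappa_0(x)+\kappa_\rho(x),\theta\big)\leq-2(\alpha-\epsilon)V(x)
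\end{equation}
whenever $V(x)\leq c_0$, $\theta\in\Theta$ and $\kappa_\rho\in\Pi_L$. The network can be chosen in any one of the following ways:
\begin{enumerate}
\item[(a)] with size at most $Cm\,\epsilon^{-(n-1)}\log(2/\epsilon)$ and depth at most $C\log(2/\epsilon)$;
\item[(b)] with depth two;
\item[(c)] if the plant is $(M,\alpha)$-Lipschitz-quadratic, with size at most $Cm\,\epsilon^{-(n-1)/2}$ and depth at most $C$.
\end{enumerate}
If $f=F_\theta$, then \eqref{cert} holds for all $x\in\R^n$.
\end{thm}
\begin{proof}See Appendix~C.\end{proof}

Thus $\{V\leq c_0\}$ is a common RSIS for all controllers in $\kappa_0+\Pi_L$, and the Lipschitz-constrained training of \cite{tk} can be applied to $\kappa_\rho$. Conversely, \eqref{cert} implies exponential stability. The existence of such a certificate is therefore equivalent to exponential stabilizability by an arbitrary causal controller. For linear plants the safe set is also recovered, as it is with polyhedral designs \cite{blanchini}.

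\begin{cor}[Recovery of the RSIS]\label{rsis}
Let $f=F_\theta$ and let $\mathcal X$ be closed and convex. Suppose that, for all initial states in a compact neighborhood $\mathcal S$ of the origin, a causal controller satisfies \eqref{decay} and keeps the state in $\mathcal X$. Then for every $\lambda\in(0,1)$ there are a ReLU network $\kappa_0$ of depth two and $L>0$ such that $\lambda\mathcal S$ is an RSIS for every controller in $\kappa_0+\Pi_L$.
\end{cor}
\begin{proof}See Appendix~D.\end{proof}

\section{Necessary Network Size}
\subsection{Plants that Prescribe the Signs of the Control}
For an integer $T\geq2$, let $\mathcal I=\{0,\dots,T-1\}^{n-1}$. For $i\in\mathcal I$, let $v_i=(i/T,1)\in\R^n$. We write $u_1$ for the first input and $\kappa_1$ for the first component of a feedback $\kappa$.

\begin{prop}\label{force}
Let $\nu\in(0,1]$ and $\sigma\in\{-1,1\}^{\mathcal I}$. Let $G_i:\R^{n+m}\to\R^n$, $i\in\mathcal I$, be linear maps of norm at most $2n$. Let $\bar\kappa$ be a homogeneous map, not necessarily continuous, with $|\bar\kappa(x)|\leq\sqrt n|x|$. Suppose that for every $i$,
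\begin{equation}\label{cond}
x^\top G_i(x,\bar\kappa(x))\leq0\ \ \text{for all }x,\qquad
v_i^\top G_i(v_i,u)\geq\nu\ \ \text{whenever }\sigma_iu_1\leq0 .
\end{equation}
Then there is a linear plant satisfying Assumption~\ref{ass} with the following properties, where $c>0$ depends only on $n$.
\begin{enumerate}
\item[(i)] It is $(\sqrt n,c\nu)$-stabilizable. If $\bar\kappa\in\Pi_M$, it is also $(M,c\nu)$-Lipschitz-quadratic.
\item[(ii)] Every $\Omega$-stabilizing $\kappa$ satisfies $\sigma_i\kappa_1(rv_i)>0$ for all $i$ and all small $r>0$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~E.\end{proof}

To meet \eqref{cond}, the demand that $G_i$ places on the control at $v_i$ must fade before the next grid point is reached. Linear damping achieves this with $\nu$ of order $T^{-2}$. To bring $\nu$ close to $T^{-1}$, we let further inputs supply a relay-like damping toward $v_i$. The controller does not know $i$, so a fixed number of inputs must do this for all $i$ at once.

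\subsection{Comparing Integers with Short Vectors}
The order of $T$ integers can be expressed by inner products of unit vectors with a margin of order $1/T$ in the plane, and of order $1/\log T$ in unrestricted dimension (cf.\ \cite{sy}). We need a fixed dimension and a margin that is a small power of $1/T$.

\begin{prop}\label{compare}
Let $\Lambda\geq2$ and $k\geq1$ be integers, $T=\Lambda^k$, and $\mu=9^{-k}/(2\Lambda+4)$. There are vectors $\beta_i,\beta_j'$ in the unit ball of $\R^{\Lambda+2}$, for $i,j\in\{0,\dots,T-1\}$, such that
\[
\beta_i^\top\beta_i'=0,\qquad\sgn(j-i)\,\beta_i^\top\beta_j'\geq\mu\quad(i\neq j).
\]
\end{prop}
\begin{proof}See Appendix~F.\end{proof}

\subsection{Lower Bounds}
\begin{thm}\label{lower}
In each of the two cases below there is $c>0$ such that, for all sufficiently small $\alpha$, there is a linear plant satisfying Assumption~\ref{ass} for which every $\Omega$-stabilizing ReLU network has
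\[
\text{size}\times\text{depth}\ \geq\ c\,\alpha^{-\gamma}/\log^2(1/\alpha).
\]
\begin{enumerate}
\item[(a)] For any fixed integer $\Lambda\geq2$: the plant is $(\sqrt n,\alpha)$-stabilizable, it has $m=1+(n-1)(\Lambda+2)$ inputs, and $\gamma=(n-1)\log\Lambda/\log(9\Lambda)$.
\item[(b)] The plant is $(9\sqrt n,\alpha)$-Lipschitz-quadratic, it has one input, and $\gamma=(n-1)/2$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix~G.\end{proof}

Letting $\Lambda\to\infty$, adding unused inputs where needed, and taking $\epsilon=\alpha/2$ in Theorem~\ref{upper} proves \eqref{law}. The plants in (a) admit the Lyapunov function $|x|^2$, and their exponent exceeds $(n-1)/2$ as soon as $\Lambda\geq10$. A quadratic Lyapunov function alone therefore does not lower the exponent. The proof also gives a bound that is independent of architecture: any encoding of static controllers that covers all these plants needs at least $c\,\alpha^{-\gamma}$ bits.

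\section{Illustrative Example}
The plants of Section~IV have many parameters. The role of depth is already visible with two. Identify $\R^2$ with $\mathbb C$ and consider
\begin{equation}\label{ex}
\dot z=-z+\omega u-\bar\omega\bar z,\qquad z,u,\omega\in\mathbb C,\quad|\omega(t)|\leq s .
\end{equation}
The unit of time plays no role here. The feedback $u=z^2/\bar z$ gives $\frac{d}{dt}|z|^2=-2|z|^2$, so the plant is exponentially stabilizable for every $s$. Define the \emph{tolerance} of a class of controllers as the supremum of the ranges $s$ for which some member of the class is $\Omega$-stabilizing.

\begin{thm}\label{depth}
For the plant \eqref{ex}:
\begin{enumerate}
\item[(a)] The controllers that are differentiable at the origin have tolerance $1$, the same as $u=0$.
\item[(b)] The ReLU networks of depth one and arbitrary width have tolerance at most $5$.
\item[(c)] For $D\geq2$ and $W\geq40$, the tolerance $s^*(D,W)$ of the ReLU networks of depth $D$ and width at most $W$ satisfies
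\[
\tfrac12\,(W/28)^{2D}\leq s^*(D,W)\leq(W+1)^{2D}.
\]
\end{enumerate}
The upper bounds hold even if $\omega$ is restricted to be constant. The lower bounds are achieved with global exponential stability under arbitrary variation of $\omega$.
\end{thm}
\begin{proof}See Appendix~H.\end{proof}

Part (a), which is in the spirit of \cite{bm}, covers linear gains and networks with $\tanh$ or any other smooth activation, of every size and depth. In particular, no Lipschitz ball around a linear gain can be certified for $s>1$, whereas Theorem~\ref{upper} provides a certificate for every $s$. Part (b) shows that the depth in Theorem~\ref{upper}(b) cannot be reduced. By part (c), the width needed at a fixed depth $D\geq2$ has exact order $s^{1/(2D)}$, so each further layer changes the exponent. At width $40$, a depth of order $\log s$ is necessary and sufficient.

\section{Conclusion}
Static ReLU networks lose nothing in local exponential stabilizability under parametric variation, and they can serve as nominal controllers for stability-guaranteed training. Their worst-case size is governed by the exponent $n-1$, which a Lipschitz bound together with a quadratic Lyapunov function halves. The choice of activation and depth can decide whether stabilization is possible at all.

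Three questions remain. The exponent $n-1$ is reached as the number of inputs grows, and we have not determined the best exponent for a fixed $m$. Our bounds match for the product of size and depth, and hence for size at polylogarithmic depth, but not for size at unrestricted depth. Finally, Theorem~\ref{upper} gives no algorithm for computing the set $S$.

\section{Appendix}
\subsection{Proof of Proposition~\ref{gauge}}
Put $\eta=\alpha-\alpha'$. By \eqref{rem}, choose $r>0$ such that the controller is defined on $r\B$ and $|f-F_\theta|\leq\frac{\eta}{2M}|(x,u)|$ whenever $|x|,|u|\leq Mr$. For trajectories starting in $r\B$, put $(\hat x,\hat u)(t)=r^{-1}e^{\alpha t}(x,u)(t)$, so that $|\hat x|,|\hat u|\leq M$. Let $S$ be the closed convex hull of all values $\hat x(t)$, and let $h(p)=\max_{x\in S}p^\top x$. Then $\B\subseteq S\subseteq M\B$ and $h(p)\geq|p|$.

A \emph{history} consists of an initial state in $r\B$, a time $t$, and a parameter signal on $[0,t)$. It determines $(\hat x,\hat u)(t)$. If it is continued with a constant parameter $\theta$, then by right-continuity of $u$ the right derivative of $\hat x$ at $t$ exists and equals
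\begin{equation}\label{right}
F_\theta(\hat x,\hat u)+\alpha\hat x+e,\qquad|e|\leq\eta .
\end{equation}

Fix $p\neq0$ and $\tau>0$. Order the histories by declaring one of length $t'$ to be above one of length $t$ if it extends it and $p^\top\hat x(t')-p^\top\hat x(t)\geq\tau(t'-t)$. The lengths in a chain are bounded, because $\hat x$ is bounded. The union of a chain is a history, since countably many members exhaust it. This union is an upper bound of the chain, by causality and continuity of the trajectory.

Start from a history with $p^\top\hat x>h(p)-\tau$. Zorn's lemma gives a maximal history above it. There $p^\top\hat x>h(p)-\tau$ still holds, and no constant continuation gives $p^\top\hat x$ a right derivative greater than $\tau$. By \eqref{right},
\[
p^\top\big(F_\theta(\hat x,\hat u)+\alpha\hat x\big)\leq\tau+\eta h(p)\qquad\forall\,\theta\in\Theta .
\]
Let $\tau\to0$ along a sequence for which $(\hat x,\hat u)$ converges. We obtain $(x,u)\in S\times M\B$ with
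\begin{equation}\label{good}
p^\top x=h(p),\qquad p^\top\big(F_\theta(x,u)+\alpha'x\big)\leq0\quad\forall\,\theta\in\Theta .
\end{equation}

Call a pair $(x,p)$ with $x\in S$ \emph{good} if \eqref{good} holds for some $u\in M\B$. The good pairs form a closed set, and for fixed $p$ the good points $x$ form a convex set. The maximizers of $p^\top x$ over $S$ form the set $\partial h(p)$. Where $h$ is differentiable the maximizer is unique, so $(\nabla h(p),p)$ is good. By \cite[Thm.~25.6]{rock}, $\partial h(p)$ is the closed convex hull of the limits of gradients $\nabla h(p_l)$ with $p_l\to p$. Hence $(x,p)$ is good for every maximizer $x$.

Finally, let $X\neq0$ and $P\in\partial q(X)$. Then $X/\|X\|_S$ maximizes $P^\top x$ over $S$. Multiplying its control by $\|X\|_S\leq|X|$ gives \eqref{isaacs}. For $X=0$ take $U=0$. \hfill$\square$

\subsection{Proof of Proposition~\ref{grad}}
By Dudley's theorem \cite{dudley}, a convex body in $M\B$ lies in a polytope with at most $C\varepsilon^{-(n-1)/2}$ facets at Hausdorff distance at most $\varepsilon$. Take $\varepsilon=\delta^2$. Since $\B\subseteq S$, we get $N\leq C\delta^{-(n-1)}$ vectors $p_i$ with
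\[
S\subseteq\{x:p_i^\top x\leq1\ \ \forall i\}\subseteq(1+\delta^2)S .
\]
Thus $|p_i|\leq1$. With $a_i=p_i^\top x$ and $a^*=\max_ia_i$, we have $\|x\|_S/(1+\delta^2)\leq a^*\leq\|x\|_S$. Define
\[
V(x)=\max_{w\in\R^N_{\geq0}}\Big[\sum_iw_ia_i-\frac12\Big(\sum_iw_i\Big)^2-\frac{\delta^2}{2}|w|^2\Big].
\]
This function is convex and homogeneous of degree two. The bound $\sum w_ia_i\leq a^*\sum w_i$ gives $V\leq(a^*)^2/2\leq q$. Taking $w$ with one nonzero entry gives $V\geq(a^*)^2/(2+2\delta^2)\geq q/(1+\delta^2)^3\geq(1-3\delta^2)q$.

The objective is strongly concave in $w$. So the maximizer is unique, $V$ is continuously differentiable, and $\nabla V=\sum_iw_ip_i$. With $t=\sum_iw_i$, the optimality conditions read
\begin{equation}\label{kkt}
w_i=\delta^{-2}[a_i-t]_+ .
\end{equation}
They imply $t\leq a^*$, so $|\nabla V(x)|\leq t\leq|x|$. Let $s_l$ be the sum of the $l$ largest $a_i$, with $s_0=0$. Summing \eqref{kkt} gives $\delta^2t=\max_{0\leq l\leq N}(s_l-lt)$, that is,
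\[
t=\max_{0\leq l\leq N}\frac{s_l}{l+\delta^2}.
\]

The maximum, minimum or sum of two numbers, or a copy of one number, takes one bias-free ReLU layer of bounded size. One can sort $N$ numbers with $O(\log N)$ layers of disjoint comparators \cite{aks}. The prefix sums $s_l$ and the maximum $t$ take $O(\log N)$ further layers. One last layer computes \eqref{kkt} from copies of the $a_i$. Each layer has size at most $CN$, which gives the stated bounds. In particular $\nabla V$ is piecewise linear, so $V$ is piecewise quadratic. \hfill$\square$

\subsection{Proof of Theorem~\ref{upper}}
Put $\alpha'=\alpha-\epsilon/4$. In each case we construct $\kappa_0$ and a function $V$ that is homogeneous of degree two, obeys the stated bounds and $|\nabla V(x)|\leq|x|$, and satisfies
\begin{equation}\label{goal}
\nabla V(x)^\top\big(F_\theta(x,\kappa_0(x))+\alpha'x\big)\leq L|x|^2\qquad\forall\,x,\theta .
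\end{equation}
This suffices. The perturbation $\kappa_\rho$ adds at most $L|x|^2$ to $\dot V$. By \eqref{rem}, the nonlinear remainder adds at most $L|x|^2$ on a ball that does not depend on $\kappa_\rho$, and it is absent if $f=F_\theta$. Since $\nabla V(x)^\top x=2V(x)$ and $|x|^2\leq8M^2V(x)$, on that ball
\[
\dot V\leq-2\alpha'V+24M^2LV=-2(\alpha-\epsilon)V .
\]
Choose $c_0$ so that $\{V\leq c_0\}$ lies in the ball and in $\mathcal X$.

\emph{Part (a).} Take $S$ from Proposition~\ref{gauge} and $V$ from Proposition~\ref{grad}, with $1/\delta=\lceil24n(M+4)/L\rceil$. Then $q/4\leq V\leq q$, which gives the bounds on $V$. By Moreau's decomposition \cite[Sec.~31]{rock}, every $y$ splits uniquely as $y=X(y)+P(y)$ with $P(y)\in\partial q(X(y))$, and both maps are $1$-Lipschitz. They vanish at the origin, so $|X_g|,|P_g|\leq\sqrt n$ and $|U_g|\leq M\sqrt n$.

Let $\kappa_0$ be given by \eqref{nominal}. Put $p=\nabla V(x)$ and $y=x+p$. Since $p^\top x\geq0$ and $|p|\leq|x|$, we have $|x|\leq|y|\leq2|x|$. By homogeneity we may assume $\|y\|_\infty=1$, and then $1/2\leq|x|\leq\sqrt n$.

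We next use the Br{\o}ndsted--Rockafellar argument. Write $X=X(y)$ and $P=P(y)$. Convexity gives
\[
q(x)\geq q(X)+P^\top(x-X),\qquad q(X)\geq V(X)\geq V(x)+p^\top(X-x).
\]
Adding these and using $P-p=x-X$, we find
\[
|x-X|^2=|p-P|^2\leq q(x)-V(x)\leq3\delta^2q(x)\leq4n\delta^2 .
\]
If $\varphi_g(y)>0$, then \eqref{hat} and the Lipschitz property give $|x-X_g|,|p-P_g|\leq3\sqrt n\,\delta$. Comparing with \eqref{isaacs} at $(X_g,P_g,U_g)$ yields
\[
p^\top\big(F_\theta(x,U_g)+\alpha'x\big)\leq|p-P_g|\,(2|x|+|U_g|)+2|P_g|\,|x-X_g|\leq3n(M+4)\delta\leq\tfrac L2|x|^2 .
\]
The left side is affine in $U_g$. Averaging with the weights $\varphi_g(y)$ proves \eqref{goal} with $L/2$ in place of $L$.

The network first computes $y$ by Proposition~\ref{grad} and passes it through $2n$ neurons. It then evaluates the $\varphi_g$ in parallel and applies an output layer with at most $m|\mathcal G|$ weights. This gives the stated size and depth.

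\emph{Part (b).} We use the homogenization argument in \cite{bhk}, attributed there to Tang et al. By the universal approximation theorem, some function $\sum_lc_l[w_l^\top x+b_l]_+$ is within $L|x|/2$ of the controller of part (a) on the set $\|x\|_1=1$. Replace each $b_l$ by $b_l\|x\|_1$. The error bound then holds for all $x$ by homogeneity, and \eqref{goal} follows. The result has depth two, since $x$ and $\|x\|_1$ are linear combinations of the neurons $[\pm x_j]_+$.

\emph{Part (c).} Take $V=\frac12x^\top Qx$ and $1/\delta=\lceil\sqrt{2n(M+2)/L}\,\rceil$. Put $U_g=\bar\kappa(rg)/r$ and $\kappa_0(x)=\sum_g\varphi_g(x)U_g$. For given $\theta$ let $H_g=Q(F_\theta(g,U_g)+\alpha'g)$. By \eqref{rem}, a small enough $r>0$ ensures $g^\top H_g\leq0$ for all $g$ and $\theta$. Also $|H_g-H_{g'}|\leq(M+2)|g-g'|$. For $\|x\|_\infty=1$, by \eqref{hat}, the left side of \eqref{goal} equals
\[
x^\top\sum_g\varphi_gH_g=\sum_g\varphi_g\,g^\top H_g-\frac12\sum_{g,g'}\varphi_g\varphi_{g'}(g-g')^\top(H_g-H_{g'})\leq2n(M+2)\delta^2\leq L|x|^2 .
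\]
The network has size at most $Cm|\mathcal G|$ and bounded depth. \hfill$\square$

\subsection{Proof of Corollary~\ref{rsis}}
Put $\mu=\lambda^{-1/2}$. By \eqref{decay} there is $t_1$ such that $e^{\alpha t/2}x(t)\in\mathcal X$ for all $t\geq t_1$ and all trajectories from $\mathcal S$. Choose $\alpha_1\in(0,\alpha/2]$ with $e^{\alpha_1t_1}\leq\mu$. Then $e^{\alpha_1t}x(t)\in\mu\mathcal X$ for all $t\geq0$.

Fix $r>0$ with $r\B\subseteq\mathcal S$. Repeat Appendix~A with the rate $\alpha_1$, with initial states in $\mathcal S$, and with $M$ multiplied by $\max_{\mathcal S}|x|/r$. No smallness is needed because the plant is linear. The resulting set satisfies $\mathcal S\subseteq rS\subseteq\mu\mathcal X$.

Now apply parts (a) and (b) of Appendix~C with $\epsilon=\alpha_1/2$, decreasing $\delta$ if necessary so that $1-3\delta^2\geq\mu^{-2}$. The set $\{V\leq\lambda^2r^2/2\}$ contains $\lambda\mathcal S$ and lies in $\lambda\mu rS\subseteq\mathcal X$. It is invariant and attracted to the origin, because \eqref{cert} holds globally. \hfill$\square$

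\subsection{Proof of Proposition~\ref{force}}
Let $\{F_\theta\}$ be the convex hull of the following two compact families of linear maps:
\begin{align}
&G_i(x,u)+Jx-\tfrac{\nu}{2n}x, &&i\in\mathcal I,\quad J=-J^\top,\quad\|J\|\leq6n^{3/2},\label{m1}\\
&-x+Eu, &&\|E\|\leq1/(2\sqrt n).\label{m2}
\end{align}
Their norms are bounded in terms of $n$. Dividing by this bound enforces Assumption~\ref{ass} and changes all rates by a factor that depends only on $n$. We work before this rescaling.

\emph{(i).} By \eqref{cond}, $x^\top F_\theta(x,\bar\kappa(x))\leq-\frac{\nu}{2n}|x|^2$ for both families, and hence for all $\theta$. This proves the second claim, with $Q=I$.

For each unit vector $x'$, the constant input $u=\bar\kappa(x')$ gives $x^\top F_\theta(x,u)\leq-\frac{\nu}{4n}$ for all $\theta$ and all unit vectors $x$ near $x'$. Combine finitely many of these inputs with a smooth partition of unity on the sphere, and extend homogeneously. The resulting Lipschitz feedback satisfies $|u|\leq\sqrt n|x|$ and $x^\top\dot x\leq-\frac{\nu}{4n}|x|^2$. This proves the first claim.

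\emph{(ii).} Let $x=rv_i$ with $r>0$, let $u=\kappa(x)$, and suppose that $\sigma_iu_1\leq0$. We show that $x$ is an equilibrium for some constant $\theta$. For small $r$ this is impossible when $\kappa$ is $\Omega$-stabilizing.

If $|u|\geq2\sqrt n|x|$, take \eqref{m2} with $E=xu^\top/|u|^2$. Otherwise $|G_i(x,u)|\leq6n^{3/2}|x|$. Let $w$ be the component of $G_i(x,u)$ orthogonal to $x$, and take $J=(xw^\top-wx^\top)/|x|^2$. Then $Jx=-w$ and $\|J\|=|w|/|x|\leq6n^{3/2}$. By \eqref{cond}, $x^\top G_i(x,u)\geq\nu r^2\geq\nu|x|^2/n$, so the value of \eqref{m1} is a positive multiple of $x$. A convex combination with \eqref{m2} for $E=0$ vanishes. \hfill$\square$

\subsection{Proof of Proposition~\ref{compare}}
Write $i[1],\dots,i[k]$ for the base-$\Lambda$ digits of $i$, the most significant first, and let $\sgn0=0$. Define $\Psi(i,j)=\sum_{a,b=1}^k3^{-a-b}\psi_{ab}$, where
\[
\psi_{ab}=\sgn(j[b]-i[a])-
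\begin{cases}
\sgn(j[b]-j[a]),&a<b,\\
0,&a=b,\\
\sgn(i[b]-i[a]),&a>b.
\end{cases}
\]
Let $l=\min(a,b)$. If $i[l]=j[l]$, then $\psi_{ab}=0$. Otherwise, since $\sgn$ is nondecreasing, $\psi_{ab}$ is zero or has the sign of $j[l]-i[l]$. In particular $\Psi(i,i)=0$.

Let $i\neq j$ first differ in digit $d$. The terms with $l<d$ vanish. Those with $l=d$ are zero or have the sign of $j-i$, and $\psi_{dd}=\sgn(j-i)$. The remaining terms satisfy $|\psi_{ab}|\leq2$. Therefore
\[
\sgn(j-i)\,\Psi(i,j)\geq9^{-d}-2\Big(\sum_{a>d}3^{-a}\Big)^2\geq\tfrac12\,9^{-d}\geq\tfrac12\,9^{-k}.
\]

On the other hand,
\[
\Psi(i,j)=\sum_{t=0}^{\Lambda-1}\Big(\sum_{a:\,i[a]=t}3^{-a}\Big)\Big(\sum_b3^{-b}\sgn(j[b]-t)\Big)-h_1(j)-h_2(i),
\]
where $h_1$ and $h_2$ collect the subtracted terms with $a<b$ and $a>b$, respectively. This is the inner product of a vector that depends only on $i$ with a vector that depends only on $j$, both in $[-1,1]^{\Lambda+2}$. Divide each vector by $\sqrt{\Lambda+2}$. \hfill$\square$

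\subsection{Proof of Theorem~\ref{lower}}
We construct a plant for each $\sigma\in\{-1,1\}^{\mathcal I}$ and then count networks. Let $e_1,\dots,e_n$ be the standard basis. For $x_n\neq0$ put $\xi=(x_1,\dots,x_{n-1})/x_n$. For $i\in\mathcal I$ and $1\leq a\leq n-1$, put $d_{ia}=e_a-(i_a/T)e_n$. Then $d_{ia}^\top v_i=0$ and $d_{ia}^\top x=x_n(\xi_a-i_a/T)$. In both constructions we set $\bar\kappa(x)=0$ when $x_n=0$, and the first condition in \eqref{cond} is immediate there.

\emph{Plants for (a).} Take $T=\Lambda^k$, $\mu$ and the vectors of Proposition~\ref{compare}, and put $\nu=\mu/(4T)$. Write $u=(u_1,w_1,\dots,w_{n-1})$ with $w_a\in\R^{\Lambda+2}$, and define
\[
G_i(x,u)=\nu(x_n-\sigma_iu_1)e_n-\sum_a(\beta_{i_a}^\top w_a)\,d_{ia}.
\]
Its norm is at most $2n$. Since $v_i^\top G_i(v_i,u)=\nu(1-\sigma_iu_1)$, the second condition in \eqref{cond} holds.

Given $\xi$, choose $j\in\mathcal I$ so that each $j_a/T$ is nearest to $\xi_a$. Define $\bar\kappa(x)$ by $u_1=\sigma_jx_n$ and $w_a=x_n\beta'_{j_a}$. Then $|\bar\kappa(x)|\leq\sqrt n|x|$ and
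\[
x^\top G_i(x,\bar\kappa(x))=x_n^2\Big[\nu(1-\sigma_i\sigma_j)-\sum_a(\xi_a-i_a/T)\,\beta_{i_a}^\top\beta'_{j_a}\Big].
\]
A summand with $j_a=i_a$ is zero. If $j_a\neq i_a$, then $\xi_a-i_a/T$ has the sign of $j_a-i_a$ and modulus at least $1/(2T)$, so the summand is at least $\mu/(2T)=2\nu$. The bracket is therefore zero for $j=i$ and nonpositive otherwise.

Proposition~\ref{force} now gives plants with a rate equal to a constant multiple of $(9\Lambda)^{-k}$. Take the largest $k$ for which this rate is at least $\alpha$. Then $N:=|\mathcal I|=\Lambda^{k(n-1)}$ has order $\alpha^{-\gamma}$.

\emph{Plants for (b).} Put $\nu=1/(32T^2)$ and
\[
G_i(x,u)=\nu(x_n-T\sigma_iu)e_n-\sum_a(d_{ia}^\top x)\,d_{ia}.
\]
Again the norm is at most $2n$ and the second condition in \eqref{cond} holds. Let $\bar\kappa(x)=x_nb(\xi)$, where
\[
b(\xi)=\sum_{j\in\mathcal I}\sigma_j\min\big(1/T,\ [\,2/T-4|\xi-j/T|\,]_+\big).
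\]
The summands are nonzero on disjoint balls. So $b$ is $4$-Lipschitz, is bounded by $1/T$, and vanishes outside $[-1,1]^{n-1}$. The gradient of $\bar\kappa$ is $(\nabla b,\ b-\xi^\top\nabla b)$ almost everywhere, whence $\bar\kappa\in\Pi_{9\sqrt n}$. Also $|\bar\kappa(x)|\leq|x|$ and
\[
x^\top G_i(x,\bar\kappa(x))=x_n^2\big[\nu(1-T\sigma_ib(\xi))-|\xi-i/T|^2\big]\leq0 .
\]
Indeed, the first term in the bracket vanishes for $|\xi-i/T|\leq1/(4T)$ and never exceeds $2\nu=1/(4T)^2$. Proposition~\ref{force} gives a rate equal to a constant multiple of $T^{-2}$. For the largest $T$ with rate at least $\alpha$, the number $N=T^{n-1}$ has order $\alpha^{-(n-1)/2}$.

\emph{Counting.} Suppose that each of the $2^N$ plants has an $\Omega$-stabilizing network with size times depth at most $Z$, where $Z\geq2$. Choose one network for each plant. By Proposition~\ref{force}(ii), for a common small $r$ their first outputs realize all $2^N$ sign patterns on the points $rv_i$.

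Below, $C$ depends only on $n$. After deleting neurons with no nonzero incoming weight or bias, each network has at most $Z$ neurons. So there are at most $2^{CZ\log Z}$ possible connection graphs. For a fixed graph with $P$ parameters and $D$ layers, the VC dimension is $O(PD\log P)$ \cite{bhlm}, hence at most $CZ\log Z$. By Sauer's lemma,
\[
2^N\leq2^{CZ\log Z}(N+1)^{CZ\log Z}.
\]
This forces $Z\geq cN/\log^2N$ for some $c>0$, which proves the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{depth}}
For $z\neq0$ put $\zeta(z)=\kappa(z)\bar z/z^2$ and $\omega'=\omega z/\bar z$, so that $|\omega'|=|\omega|$. The closed loop satisfies
\begin{equation}\label{polar}
\dot z/z=-1+\omega'\zeta-\overline{\omega'} .
\end{equation}
Suppose that $\kappa$ is stabilizing for all constant $\omega$ in a range $s>1$. Then no small $z\neq0$ is an equilibrium for any such $\omega$. The real-linear map $\omega'\mapsto\omega'\zeta-\overline{\omega'}$ has smallest singular value $||\zeta|-1|$. If $\zeta=-t\leq0$, this map sends $-1/(1+t)$ to $1$. Hence, for all small $z\neq0$,
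\begin{equation}\label{slit}
\big||\zeta(z)|-1\big|<1/s,\qquad\zeta(z)\notin(-\infty,0].
\end{equation}
So $\zeta$ has a continuous argument with values in $(-\pi,\pi)$. Consequently $\kappa(z)=\zeta(z)z^2/\bar z$ has winding number $3$ on small circles about the origin.

\emph{Part (a).} If $\kappa$ has derivative $K$ at the origin, then \eqref{slit} gives $|Kz|\geq(1-1/s)|z|$. So $K$ is invertible and the winding number is $\pm1$, a contradiction. For $u=0$, \eqref{polar} gives $\frac{d}{dt}\log|z|\leq s-1$, so every $s<1$ is tolerated.

\emph{Part (b).} Suppose that a network of depth one is stabilizing for $s=5$. Neurons with nonzero bias are affine near the origin, and $[a]_+=(a+|a|)/2$. So near the origin $\kappa$ is a real-linear map $K$ plus an even homogeneous map. By homogeneity we may work on the unit circle. Put $\zeta_\pm(\phi)=\zeta(\pm e^{\ii\phi})$. Then
\[
g(\phi):=\tfrac12\big(\zeta_+(\phi)+\zeta_-(\phi)\big)=e^{-3\ii\phi}K(e^{\ii\phi}).
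\]
Let $\Delta=\arg\zeta_+-\arg\zeta_-$. Since $\Delta(\phi+\pi)=-\Delta(\phi)$, it vanishes at some $\phi_1$. By \eqref{slit}, $|g(\phi_1)|>4/5$, while $|g|<1/5$ wherever $|\Delta|=\pi$.

Let $I$ be the largest interval containing $\phi_1$ on which $|\Delta|<\pi$. On $I$, the number $g$ is nonzero and has an argument between $\arg\zeta_+$ and $\arg\zeta_-$. Thus $g$ avoids $(-\infty,0]$, and its argument changes by less than $2\pi$ between any two points of $I$.

If $I=\R$, then $K$ is invertible and $g$ has winding number $-3\pm1\neq0$, a contradiction. So $I$ has an endpoint, and the singular values of $K$ satisfy $k_1>4/5$ and $k_2<1/5$. The set $\{|g|\geq1/5\}$ then consists of disjoint intervals centered at the directions of maximal stretch. The one that contains $\phi_1$ lies in $I$. It contains all angles within $5\pi/12$ of its center, because $\frac45\cos\frac{5\pi}{12}>\frac15$. Over these angles $3\phi$ changes by $5\pi/2$, while $\arg K(e^{\ii\phi})$ changes by at most $2\arctan(\frac14\tan\frac{5\pi}{12})<\pi/2$. Hence $\arg g$ changes by more than $2\pi$ within $I$, a contradiction.

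\emph{Part (c), upper bound.} A ReLU network with $\kappa(0)=0$ is homogeneous near the origin. Along a segment, each layer splits every affine piece into at most $W+1$ pieces. Applying this to the sides of a small triangle about the origin gives $R\leq3(W+1)^D$ sectors, each of opening less than $\pi$, on which the homogeneous extension of $\kappa$ is linear.

Consider one sector, with opening $\phi$, unit edge vectors $z_1,z_2$, and images $u_1,u_2$. Since $\kappa$ has no zero there other than the origin, its argument changes by an angle $\psi$ with $|\psi|<\pi$. For $z=z_1/|u_1|+z_2/|u_2|$ we have $|\kappa(z)|=2\cos(\psi/2)$. Projection on the bisector and \eqref{slit} give $|z|\geq2\cos(\phi/2)/(1+1/s)$. Put $\tau=2\arctan s^{-1/2}$, so that $\cos\tau=(s-1)/(s+1)$. Using \eqref{slit} once more,
\[
\cos(\psi/2)\geq\cos\tau\,\cos(\phi/2)\geq\cos(\tau+\phi/2).
\]
Hence $|\psi|\leq\phi+2\tau\leq\phi+4/\sqrt s$. Summing over the sectors gives $6\pi\leq2\pi+4R/\sqrt s$, so $s\leq(R/\pi)^2\leq(W+1)^{2D}$.

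\emph{Part (c), lower bound.} We choose a target feedback, approximate it, and realize the approximation by a network.

\emph{Step 1: the target.} Let $\lambda=\cot(\pi/8)=1+\sqrt2$. On the sector $\mathcal C=\{|\arg z|\leq\pi/8\}$, with $z=x_1+\ii x_2$, put
\[
u^*(z)=\ell(z)+\ii\lambda x_2,\qquad\ell(z)=\sqrt{x_1^2-(\lambda^2-1)x_2^2}.
\]
Then $|u^*(z)|=|z|$ and $u^*(e^{\pm\ii\pi/8})=e^{\pm3\ii\pi/8}$. The rule $u^*(e^{\ii\pi/4}z)=e^{3\ii\pi/4}u^*(z)$ therefore extends $u^*$ continuously to the plane. Write $u^*(e^{\ii\phi})=e^{\ii(3\phi+2\chi(\phi))}$ with $\chi$ continuous and $\chi(0)=0$. The function $\chi$ is odd and $\pi/4$-periodic. For $\phi\in[0,\pi/8]$, both $\arg u^*$ and $3\phi$ lie in $[0,3\pi/8]$, so $|\chi|\leq3\pi/16$ and $\cos\chi>0.8$.

It follows that $Y(re^{\ii\phi})=\log r+\int_0^\phi\tan\chi$ is well defined and differs from $\log r$ by a bounded amount. Along trajectories, $\dot Y=\operatorname{Re}(e^{-\ii\chi}\dot z/z)/\cos\chi$. The number $e^{-\ii\chi}(\omega'e^{2\ii\chi}-\overline{\omega'})$ is purely imaginary. By \eqref{polar}, any feedback with $|\kappa(z)-u^*(z)|\leq\varepsilon|z|$ therefore gives
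\begin{equation}\label{tube}
\dot Y\leq-1+s\varepsilon/0.8 .
\end{equation}

\emph{Step 2: interpolation.} Let $w\geq2$ be even. In $\mathcal C$, the curve $\ell=1$ is parametrized by
\[
v(\tau)=\cosh\tau+\ii\,\frac{\sinh\tau}{\sqrt{\lambda^2-1}},\qquad|\tau|\leq\tau_0:=\operatorname{arccosh}\lambda<1.53 .
\]
The \emph{nodes of level $d$} are $v(-\tau_0+jh)$ for $0\leq j\leq w^d$, where $h=2\tau_0w^{-d}$. A node is called even or odd according to $j$. The rays through these nodes cut $\mathcal C$ into cells. In each cell, let $a_d(z)$ and $b_d(z)$ be the coefficients of $z$ on the even and the odd bounding node, respectively.

The function $I_d=a_d+b_d$ is the piecewise linear interpolant of $\ell$. Since $\ell^2=a_d^2+b_d^2+2a_db_d\cosh h$, we have $I_d\leq\ell\leq I_d\cosh(h/2)$, and so
\begin{equation}\label{err}
0\leq\ell-I_d\leq\ell\,h^2/8\leq1.2\,w^{-2d}|z| .
\end{equation}
Also $I_1\geq I_0$, because this holds at the nodes of level $1$.

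In a cell with even node $v(\tau)$ and odd node $v(\tau\pm h)$, the nodes of the next level are
\[
\frac{\sinh(h-jh/w)}{\sinh h}\,v(\tau)+\frac{\sinh(jh/w)}{\sinh h}\,v(\tau\pm h),\qquad0\leq j\leq w,
\]
and they have the parity of $j$. These coefficients do not depend on the cell. Hence $(a_{d+1},b_{d+1})=\Phi_d(a_d,b_d)$ throughout $\mathcal C$, for a single continuous map $\Phi_d$ that is linear on each of $w$ subcones of the quadrant and fixes the points $(a,0)$. Such a map can be written as
\[
\Phi_d(a,b)=([a]_+,0)+\sum_{j=0}^{w-1}c_{dj}\,[b-t_{dj}a]_+,\qquad c_{dj}\in\R^2,\quad0=t_{d0}<t_{d1}<\cdots .
\]
We use this formula on all of $\R^2$. It gives $\Phi_d(a,b)=(a,0)$ whenever $a\geq0\geq b$.

\emph{Step 3: the network.} Extend $a_0$ and $b_0$ linearly to the plane, and put $o=[-a_0]_++[-b_0]_+$, which vanishes exactly on $\mathcal C$. For a large constant $\Gamma$ define
\[
(\tilde a_1,\tilde b_1)=\Phi_0(a_0,b_0)+\Gamma o\,(1,-2),\qquad(\tilde a_{d+1},\tilde b_{d+1})=\Phi_d(\tilde a_d,\tilde b_d)\quad(d\geq1).
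\]
On $\mathcal C$ these functions equal $a_d$ and $b_d$. Outside $\mathcal C$, the point $(a_0,b_0)$ is within distance $o$ of an edge of the quadrant. On the edges $b_1=0$ and $a_1=a_0+b_0\geq0$, since $w$ is even. As $\Phi_0$ is Lipschitz, a large enough $\Gamma$ ensures that outside $\mathcal C$
\[
\tilde a_1\geq0,\qquad\tilde b_1\leq0,\qquad\tilde a_1+\tilde b_1-a_0-b_0\leq0 .
\]
Therefore $(\tilde a_D,\tilde b_D)=(\tilde a_1,0)$ outside $\mathcal C$, because $D\geq2$. It follows that
\[
\Xi=\tilde a_D+\tilde b_D-[\tilde a_1]_+-[\tilde b_1]_++[\tilde a_1+\tilde b_1-a_0-b_0]_+
\]
equals $I_D-I_0$ on $\mathcal C$ and vanishes elsewhere.

Let $u^0$ be the map that is linear on each of the eight rotated copies of $\mathcal C$ and agrees with $u^*$ on their edges. On $\mathcal C$ it equals $I_0+\ii\lambda x_2$. Put
\[
\kappa(z)=u^0(z)+\sum_{l=0}^7e^{3\ii l\pi/4}\,\Xi(e^{-\ii l\pi/4}z).
\]
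By \eqref{err}, $|\kappa(z)-u^*(z)|\leq1.2\,w^{-2D}|z|$ everywhere. For $s=w^{2D}/2$, \eqref{tube} gives $\dot Y\leq-1/4$, which implies global exponential stability.

It remains to count neurons. The map $u^0$ is a linear combination of eight hat functions, one for each edge. The hat at the edge $b_0=0$ of $\mathcal C$ is $[a_0-[a_0-b_0']_+]_+$, where $b_0'$ is the coordinate $b_0$ of the neighboring sector. The form $a_0-b_0'$ vanishes on that edge, so it is a multiple of $b_0$. The layers are then as follows.
\begin{itemize}
\item Layer $1$ holds, per sector, the $w+1$ neurons of $\Phi_0$ and the two neurons of $o$. These include $[\pm a_0]_+$ and $[\pm b_0]_+$.
\item Layer $2$ holds, per sector, the $w+1$ neurons of $\Phi_1$, which include $[\tilde a_1]_+$ and $[\tilde b_1]_+$, together with the last term of $\Xi$ and one hat.
\item Each layer $d$ with $3\leq d\leq D$ holds the $w+1$ neurons of $\Phi_{d-1}$ per sector. Four more neurons carry the part of $\kappa$ that was completed in layer $2$.
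\end{itemize}
So $\kappa$ has depth $D$ and width at most $8(w+3)$. Given $W\geq40$, take the largest even $w$ with $8(w+3)\leq W$. Then $w\geq2$ and $W<8w+40\leq28w$, which gives $s^*(D,W)\geq\frac12(W/28)^{2D}$. \hfill$\square$

\end{document}
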